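# Irrelevant Arms Can Decide Whether Thompson Sampling Learns in Stochastic Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *stochastic rising rested bandit* (SRRB), an arm improves each time it is pulled. Fiandri, Metelli and Trovò (2025) bound the regret of *Thompson sampling* (TS) with $\Gamma$ forced pulls per arm by comparing the optimal arm with one suboptimal arm at a time. Their bounds can be exponential in a complexity index $\sigma$ when $\Gamma<\sigma$. We show that in this regime no such analysis can be made tight, and neither can one that examines a bounded number of arms at a time. We construct concave instances with an optimal arm, a rival, and any number of further arms that are worse than both at every pull. With deterministic rewards, the regret of Gaussian TS is either $O(\Gamma+\log T)$ or almost $T$, according to an *arbitrary prescribed Boolean function* of which dominated arms are present. The construction tolerates noise that is small relative to the posterior variance. Without concavity, it works even when $\Gamma$ is $99\%$ of $\sigma$. For Beta TS with Bernoulli rewards, we give three arms on which the regret is at least $T^{1-\eta}$, for any fixed $\eta>0$, although removing either suboptimal arm reduces it to $T^{o(1)}$.

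## 1 Introduction

SRRBs [10, 14] describe a choice among options that get better with use, such as models that are trained only when selected. The learner must spend pulls to discover how good an arm can become, and its early decisions determine which arms get to improve.

Fiandri et al. [7] gave the first regret analysis of TS in this setting. Their index $\sigma_{\boldsymbol\mu}(T)$ counts the pulls after which the average reward of the optimal arm exceeds the final average reward of every other arm. They bound the expected pulls of a suboptimal arm by three terms: the forced exploration $\Gamma$, a logarithmic term, and a term that vanishes if $\Gamma\ge\sigma_{\boldsymbol\mu}(T)$ but may otherwise be exponential in the index. They also prove a worst-case lower bound $\Omega(K\overline\sigma)$ over $K$-armed instances of index at most $\overline\sigma$.

The index is pessimistic, since it credits each suboptimal arm with $T$ pulls that it may never receive. The natural way to improve the bounds is to analyze the race between two arms exactly and then sum over the suboptimal arms. For stationary Bernoulli bandits, this gives the exact leading term of the regret of TS [2, 13]. We study the limits of this approach through three questions: (*i*) If the optimal arm wins against each other arm separately, does it win against all of them together? (*ii*) Would it suffice to examine triples, or larger groups of bounded size? (*iii*) How much forced exploration removes the interaction among arms?

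**Original Contributions.** We answer the first two questions negatively and locate the threshold in the third.

- In Section 5, we show that every set of additional arms makes Gaussian TS forget an early lead at its own rate (Lemma 5.2). Consequently, one perturbation of one reward curve can choose the winner separately for every set (Lemma 5.3).
- In Section 6.1, we realize every pattern of success and failure over the subsets of dominated arms (Theorem 6.1). This remains possible when $\Gamma$ falls short of the index by an arbitrarily small fixed fraction (Theorem 6.2).
- In Section 6.2, we show that one stationary arm can raise the regret of Beta TS from $T^{o(1)}$ to $T^{1-\eta}$ (Theorem 6.3).
- In Section 6.3, we deduce that any valid bound assembled from groups of bounded size is $\Omega(T)$ on some instance whose regret is $O(\Gamma+\log T)$ (Corollary 6.4).

Proofs not given in the main text are in Appendix A.

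## 2 Related Literature

**Rising Bandits.** The setting originates in [10, 14]. The lower bounds in [6, 7, 14] concern all algorithms on the worst instance of a class. They do not compare an instance with its sub-instances. To our knowledge, no earlier result gives a polynomial separation between the regret of TS and the sum of its two-armed regrets.

**Adding Arms to TS.** Agrawal and Goyal [1, Appendix A] argue that a copy of the optimal arm cannot increase the regret in a stationary bandit. Sukenik and Merlis [18, Appendix D.4] report simulations in which such a copy increases the number of suboptimal pulls at a finite horizon. This is the closest observation to ours. On fixed stationary instances, the regret stays logarithmic. Fan and Glynn [5] show that asymptotically optimal algorithms can have polynomial regret under misspecification, an effect that is already present with two arms.

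**Dynamics of TS.** Kalvit and Zeevi [12] and Han [9] study how TS divides its pulls among equally good stationary arms. Halder et al. [8] and Yan and Zhong [19] show that inflating the posterior variance stabilizes this division. The winner map of Section 5 and its equalizing effect belong to this line of work. We also use classical ideas on nonlinear urns and lock-in [3, 11], and the differential equation method [4].

**Choice Theory.** Gaussian random-utility models are known to violate independence of irrelevant alternatives and to produce decoy effects [15]. The form of Theorem 6.1 is inspired by Saari's theorem that plurality rankings on different subsets of candidates can be prescribed arbitrarily [16]. Like Saari, we perturb a tie and use linear independence.

## 3 Problem Formulation

Let $[K]=\{1,\dots,K\}$ and let $T\ge2$ be the horizon. The $n$-th pull of arm $i$ yields a reward with mean $\mu_i(n)\in[0,1]$, where $\mu_i$ is non-decreasing. An instance is *concave* if every $\mu_i$ is concave. Rewards are independent, and their deviations from their means are $\lambda^2$-subgaussian. Deterministic rewards have $\lambda=0$.

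We write $\overline\mu_i(n)=\frac1n\sum_{l\le n}\mu_i(l)$, and $N_{i,t}$ for the number of pulls of arm $i$ in the first $t$ rounds. Throughout, arm 1 is *optimal*, meaning that it uniquely maximizes $\overline\mu_i(T)$. The index of [7] is
$$\sigma_{\boldsymbol\mu}(T)=\max_{i\ne1}\ \min\{n:\overline\mu_1(n)>\overline\mu_i(T)\}.$$

**Regret.** For $A\subseteq[K]$ containing arm 1, the *sub-instance* $\boldsymbol\mu_A$ keeps only the arms in $A$. The regret of an algorithm run on it is
$$R_A(T)=\mathbb E_A\Big[T\overline\mu_1(T)-\sum_{i\in A}N_{i,T}\,\overline\mu_i(N_{i,T})\Big].$$
The quantity in brackets always lies between $0$ and $T-N_{1,T}$.

**Patterns.** Let $K\ge3$. For $B\subseteq\{3,\dots,K\}$, put $A_B=\{1,2\}\cup B$. A *pattern* is any family $\mathcal B$ of such sets $B$. It prescribes the winner $w(A)=2$ if $A=A_B$ for some $B\in\mathcal B$, and $w(A)=1$ for every other $A$ containing arm 1.

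## 4 Algorithms

We consider the two algorithms analyzed in Section 6 of [7], which use no sliding window. Both start by pulling each available arm $\Gamma$ times. In each later round, they draw independent samples $\theta_i$ and pull the arm with the largest one. If arm $i$ currently has $N_i$ pulls and total reward $S_i$, then:

- **$\gamma$-ET-GTS**, with $\Gamma\ge1$ and $\gamma\in(0,1]$, draws $\theta_i\sim\mathcal N\big(S_i/N_i,\,1/(\gamma N_i)\big)$;
- **ET-Beta-TS**, with $\Gamma\ge0$ and Bernoulli rewards, draws $\theta_i\sim\mathrm{Beta}(S_i+1,N_i-S_i+1)$.

For comparison, call a policy an *index policy* if it pulls the arm with the largest score, breaks ties by label, and computes each score only from $T$ and that arm's own rewards. UCB with a confidence level tuned to $T$ is an example.

**Proposition 4.1 (Index Policies).** *Every index policy satisfies $\mathbb E_{[K]}[N_{i,T}]\le\mathbb E_{\{1,i\}}[N_{i,T}]$ for all $i\neq1$.*

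*Proof.* Fix the reward sequences. Delete from the run on $[K]$ the rounds in which neither 1 nor $i$ is pulled. What remains is an initial segment of the run on $\{1,i\}$. ∎

## 5 Challenges and New Technical Tools

We must control $2^{K-2}$ runs of TS with only $K$ reward curves. We first make arms 1 and 2 tie in every run, and then break all the ties with a single perturbation.

For $x\in(0,\infty)^A$ and $c\in\mathbb R^A$, define the *winner map*
$$W_i(x,c)=\mathbb P\Big(Y_i=\max_{j\in A}Y_j\Big),\qquad Y_j=\frac{Z_j-c_j}{\sqrt{x_j}},$$
where the $Z_j$ are independent standard Gaussians. Coordinates of $c$ outside $A$ are ignored.

**Lemma 5.1 (Winner Map).** *The map $W$ is real-analytic and invariant under positive scaling of $x$. It satisfies $|W_i(x,c)-W_i(x,c')|\le\|c-c'\|_1$. If $x_i\le x_j$, then $W_i(x,0)\ge W_j(x,0)$.*

Suppose rewards are deterministic and $\overline\mu_i(n)=v-c_i/\sqrt{\gamma n}$. Then $\gamma$-ET-GTS pulls arm $i$ with probability $W_i(N,c)$, so the rescaled counts approximately follow
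$$x'(s)=W(x(s),c),\qquad s=\textstyle\sum_i x_i(s).\tag{1}$$
When $c_1=c_2$, a small lead of one of the first two arms over the other evolves like a power of $s$. The next lemma shows that the exponent identifies the set of other arms present. Distances are Euclidean.

**Lemma 5.2 (Distinct Exponents).** *There exist $r\in(0,\frac1{2K}]$ and $c\in\mathbb R^K$, with $0<c_1=c_2<\min_{i\ge3}c_i$ and $\|c\|_1\le r/(12\sqrt K)$, such that:*

*(i) For each $B$, there is a probability vector $u^B$ on $A_B$, within $r/4$ of the uniform vector, with $W(u^B,c)=u^B$ and $u^B_1=u^B_2$. If a solution of (1) has $x(s_0)/s_0$ within $r/4$ of the uniform vector, then $\|x(s)/s-u^B\|\le\sqrt{s_0/s}$ for all $s\ge s_0$.*

*(ii) The $2^{K-2}$ numbers $\alpha_B=\partial_{x_1}(W_1-W_2)(u^B,c)$ are distinct.*

Fix these $r$ and $c$ from now on. Since different runs discount the past at different rates, a well-chosen sequence of small advantages and handicaps can affect them independently.

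**Lemma 5.3 (Simultaneous Steering).** *Fix $\omega>0$ and a pattern $\mathcal B$. For each $B$, start (1) on $A_B$ either from $u^B$ or from $(1,\dots,1)$, and let $s_B$ be the time at which $x_1=x_2=1+2\omega$. There is a smooth function $h$, compactly supported in $(1,1+\omega)$, with the following property. For all small $\varepsilon>0$, replacing $c_2$ by $c_2-\varepsilon h(x_2)$ in (1) gives*
$$x_2(s_B)>x_1(s_B)\ \text{ if }B\in\mathcal B,\qquad x_1(s_B)>x_2(s_B)\ \text{ if }B\notin\mathcal B.$$

## 6 Regret Analysis

### 6.1 Arbitrary Patterns for Gaussian Priors

Write $L_0=\Gamma+\gamma^{-1}\log T$. For constant gaps, this is the order of the first two terms in the bound of [7].

**Theorem 6.1 (Every Pattern Occurs).** *For every $K\ge3$ and $\eta\in(0,1)$, there is a constant $C$ with the following property. Let $\mathcal B$ be any pattern, and let $\Gamma\ge1$, $\gamma\in(0,1]$ and $T\ge CL_0^{3/2}$. There is a concave instance in which arm 1 is optimal and*
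$$\mu_i(n)<\min\{\mu_1(n),\mu_2(n)\}\qquad\text{for all }i\ge3\text{ and all }n,$$
*such that $\gamma$-ET-GTS satisfies, for every $A$ containing arm 1,*
$$\mathbb P_A\big(N_{w(A),T}\ge T-CL_0\big)\ge1-\pi,\qquad \pi=\frac1T+C\log\Big(\frac{2L_0}{\Gamma}\Big)e^{-1/(C\gamma\lambda^2)}.$$
*Moreover,*
$$R_A(T)\le CL_0+\pi T\ \text{ if }w(A)=1,\qquad R_A(T)\ge(1-\eta-\pi)T\ \text{ if }w(A)=2.$$

Three regimes are of interest. All of them meet the requirement $\gamma\le\min\{1/(4\lambda^2),1\}$ of [7].

- With deterministic rewards and $\gamma=1$, we have $\pi=1/T$. The regret is either $O(\Gamma+\log T)$ or almost $T$.
- With Bernoulli rewards and $\gamma$ a small multiple of $1/\log T$, we have $\pi\le2/T$. The regret is either $O(\Gamma+\log^2T)$ or almost $T$.
- With Bernoulli rewards, a sufficiently small constant $\gamma$, and $\Gamma\ge\gamma^{-1}\log T$, the prescribed arm wins with probability at least $1-\eta$.

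For example, TS may succeed exactly when the number of dominated arms is even. It may also succeed on every proper sub-instance and fail on the full one. All the sub-instances $\boldsymbol\mu_{A_B}$ have the same index, because arm 2 attains the maximum that defines it.

**Theorem 6.2 (Almost Sufficient Forced Exploration).** *For every $K\ge3$ and $\eta\in(0,1)$, there is a constant $C$ with the following property. If $\Gamma\ge C\gamma^{-1}\log T$ and $T\ge C\Gamma$, then for every pattern, all conclusions of Theorem 6.1 except concavity hold for an instance satisfying*
$$\overline\mu_1(\Gamma')\ge\max_{i\ne1}\overline\mu_i(T)+\frac\eta8,\qquad\Gamma'=\lceil(1+\eta)\Gamma\rceil.$$
*In particular, $\sigma_{\boldsymbol\mu}(T)\le\Gamma'$.*

On this same instance, and under the reward assumptions of [7], their bound shows that $\Gamma'$ forced pulls give regret $O(\Gamma)$ on every sub-instance. Thus the index is the right threshold for forced exploration, including its leading constant.

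### 6.2 A Separation for Beta Priors

For ET-Beta-TS, the reward noise can be as large as the posterior spread, and the approximation (1) is unavailable. We use a different mechanism. A stationary third arm raises the level that a sample must exceed, and this magnifies the effect of a few lucky rewards of the rival.

**Theorem 6.3 (Three Bernoulli Arms).** *For every $\eta\in(0,1)$, there is a constant $C$ such that, for all large $T$, there is a three-armed Bernoulli SRRB with the following properties. Arm 1 is optimal and arm 3 is stationary. For every $0\le\Gamma\le2^{6\sqrt{\log_2T}}$, ET-Beta-TS satisfies*
$$R_{\{1,i\}}(T)\le\mathbb E_{\{1,i\}}[N_{i,T}]\le e^{C\sqrt{\log T}}\quad(i=2,3),\qquad R_{\{1,2,3\}}(T)\ge T^{1-\eta}.$$

The case $\Gamma=0$ is standard Thompson sampling.

### 6.3 Consequences for Regret Upper Bounds

Take $K=3$, $\mathcal B=\{\{3\}\}$ and deterministic rewards in Theorem 6.1. Every quantity in the bound of [7] on $\mathbb E[N_{2,T}]$ is the same with and without arm 3. The true values are $T-O(L_0)$ and $O(L_0)$, respectively. So no refinement in terms of those quantities can give a sublinear bound for this pair of arms. Larger groups of arms do not help.

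**Corollary 6.4 (Bounds of Bounded Order).** *Fix $d\ge2$. Consider $\gamma$-ET-GTS with $\gamma=1$, $\Gamma=o(T^{2/3})$ and deterministic rewards. Let $U_T\ge0$ be any function of instances such that every concave instance with $K=d+1$ arms satisfies*
$$R_{[K]}(T)\le\sum_{A\ni1,\ |A|\le d}U_T(\boldsymbol\mu_A).$$
*Then, for all large $T$, some concave instance with at most $d$ arms has regret $O(\Gamma+\log T)$ and $U_T\ge T/2^{d+1}$.*

*Proof.* Apply Theorem 6.1 with $\eta=1/4$ and $\mathcal B=\{\{3,\dots,K\}\}$. The left side is at least $T/2$. The sum has fewer than $2^d$ terms, and each has $w(A)=1$. ∎

Likewise, by Theorem 6.3, every such bound for ET-Beta-TS with $d=2$, valid on all three-armed Bernoulli SRRBs, is $\Omega(T^{1-\eta})$ on some instance whose regret is $T^{o(1)}$.

## 7 Conclusions

When forced exploration falls short of the index of [7], whether TS learns is not determined by pairs of arms. For Gaussian priors, it can depend arbitrarily on which dominated arms are present. Index policies do not suffer from such an increase in suboptimal pulls.

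Our instances depend on the horizon, and the Gaussian ones also depend on $\Gamma$ and $\gamma$. The constants in Theorems 6.1 and 6.2 are not explicit, and we do not treat sliding windows. We leave open whether the bound $e^{C\sqrt{\log T}}$ in Theorem 6.3 can be made polylogarithmic.

## A Proofs and Derivations

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. We write $p_i$, or $p_{i,t}$, for the probability of pulling arm $i$ in round $t$ given the past.

### A.1 Proofs of Section 5

**Proof of Lemma 5.1.** The function $W_i$ is the integral of $\prod_j\sqrt{x_j}\,\phi(\sqrt{x_j}y_j+c_j)$ over the fixed cone $\{y_i=\max_jy_j\}$. The integral converges locally uniformly for complex parameters near the real domain, so $W_i$ is analytic. Scale invariance is immediate. The Lipschitz bound holds because $\mathcal N(a,1)$ and $\mathcal N(a',1)$ are within $|a-a'|$ in total variation.

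For the last claim, let $c=0$ and $V_l=1/x_l$, so that $V_i\ge V_j$. Then $W_i$ is the probability that all coordinates of $(Y_i-Y_l)_{l\ne i}$ are positive. The correlations of this vector are
$$\frac{V_i}{\sqrt{(V_i+V_l)(V_i+V_{l'})}}.$$
Compare it with $(Y_j-Y_l)_{l\ne j}$, matching $Y_i-Y_j$ with $Y_j-Y_i$. Both $V/(V+V_l)$ and $V/\sqrt{V+V_l}$ increase in $V$. Hence each correlation of the first vector is at least the matching correlation of the second. Lemma B.1 concludes the proof. ∎

**Proof of Lemma 5.2.** Suppose $x_1=x_2=1$ and $c_1=c_2=0$. Let $H$ be the distribution function of $\max_{i\in B}Y_i$, with $H=1$ if $B=\emptyset$. If $F_j$ is the distribution function of $Y_j$, then $W_1-W_2=\int(F_1'F_2-F_2'F_1)H$. Since $\partial_{x_1}F_1(y)=y\phi(y)/2$,
$$x_1\,\partial_{x_1}(W_1-W_2)=\frac12\int\big[(y\phi)'\,\Phi-y\phi^2\big]H\,dy.\tag{2}$$
The left side is invariant under scaling of $x$. At equal counts and $c=0$, we have $H=\Phi^{|B|}$, and integration by parts turns (2) into
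$$-\frac{|B|+2}2\int y\,\phi(y)^2\,\Phi(y)^{|B|}\,dy.\tag{3}$$
This is zero if $B=\emptyset$. Otherwise it is strictly negative, as one sees by pairing $y$ with $-y$.

*Part (i).* By symmetry, at the uniform vector and $c=0$, the derivative of $W$ acts on the tangent space of the simplex as the scalar $\partial_{x_1}(W_1-W_2)$. By (3), this scalar is at most zero. Hence, for small $r$ and all small $c$,
$$\langle W(u,c)-W(u',c),\,u-u'\rangle\le\tfrac12\|u-u'\|^2\tag{4}$$
for all probability vectors $u,u'$ within $r$ of the uniform vector.

The implicit function theorem gives a fixed point $u^B(c)$ that is analytic in $c$ and uniform at $c=0$. By (4), it is the only fixed point in this ball. Therefore $u^B_1=u^B_2$ when $c_1=c_2$. For small $c$, it is within $r/4$ of the uniform vector.

Along (1), the vector $u=x/s$ satisfies $su'=W(u,c)-u$. By (4),
$$s\,\frac{d}{ds}\|u-u^B\|^2\le-\|u-u^B\|^2$$
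on the ball of radius $r/2$ around $u^B$. This ball is therefore invariant, and (i) follows.

*Part (ii).* Regard $\alpha_B$ as an analytic function of $(c_1,c_3,\dots,c_K)$ on a ball around zero, with $c_2=c_1$. It does not depend on $c_i$ for $i\notin A_B$. We show that it does depend on $c_i$ for every $i\in B$.

Let $B\neq\emptyset$ and $\rho>0$. Take $x=(1,1,\rho,\dots,\rho)$ and $c=(0,0,z,\dots,z)$. Then
$$W_1=\int\phi\,\Phi\,H,\qquad H(y)=\Phi(\sqrt\rho\,y+z)^{|B|}.$$
As a function of $z$, this has positive derivative and range $(0,1/2)$. So there is a unique $z(\rho)$ with $W_1=1/(2+|B|\rho)$. It is analytic on $(0,\infty)$, and $z(1)=0$. By symmetry, $x/\|x\|_1$ is then a fixed point of $W$. Let $a(\rho)$ be the value of $\partial_{x_1}(W_1-W_2)$ at this fixed point.

The function $a$ is analytic on $(0,\infty)$, and $a(1)<0$ by (3). As $\rho\to0$, we have $W_1\to1/2=\int\phi\Phi$, so $H\to1$ in measure on bounded sets. By dominated convergence, (2) tends to its value at $H=1$, which is zero. Thus $a(\rho)\to0$, and $a$ is not constant on any neighborhood of $1$.

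Near $\rho=1$, the number $a(\rho)$ equals $\alpha_B$ evaluated at $(0,z(\rho),\dots,z(\rho))$. Hence $\alpha_B$ depends on some $c_i$ with $i\in B$, and by symmetry on each of them.

The functions $\alpha_B$ are therefore pairwise different. The product of their pairwise differences is a nonzero analytic function, so its zero set has empty interior. Choose a sufficiently small $c$ outside this set with $0<c_1<\min_{i\ge3}c_i$. ∎

**Proof of Lemma 5.3.** Fix $B$. The unperturbed solution has $x_1=x_2$ by symmetry. The function $W_2-W_1$ vanishes on the hyperplane $x_1=x_2$, so its gradient there is a multiple of $(-1,1,0,\dots,0)$. Hence $y=\partial_\varepsilon(x_2-x_1)|_{\varepsilon=0}$ starts at zero and solves
$$y'=a(s)\,y+b(s)\,h(x_1(s)),\qquad a=\partial_{x_1}(W_1-W_2),\quad b=\partial_{c_2}(W_1-W_2)>0,$$
where the coefficients are evaluated on the unperturbed solution.

Since $x_1'=W_1>0$, we can use $z=x_1(s)$ as the variable. Put $E(z)=\exp\int_{s(1)}^{s(z)}a(s)\,ds$. Then
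$$y(s_B)=E(1+2\omega)\int_1^{1+\omega}\kappa_B(z)h(z)\,dz,\qquad\kappa_B=\frac{b}{W_1E}>0.$$
The function $\kappa_B$ is analytic on $(1,\infty)$, because solutions of analytic differential equations are analytic.

By Lemma 5.2(i), $x(s)/s\to u^B$. Scale invariance then shows that $a(s)=(\alpha_B+o(1))/s$, and that $b$, $W_1$ and $z/s$ converge to positive limits. Therefore
$$\kappa_B(z)=z^{-\alpha_B+o(1)}\qquad(z\to\infty).$$
The exponents are distinct, so the functions $\kappa_B$ are linearly independent on $(1,\infty)$. By analyticity, they are linearly independent on $(1,1+\omega)$.

It follows that $h\mapsto(\int\kappa_Bh)_B$ maps $C_c^\infty((1,1+\omega))$ onto $\mathbb R^{2^{K-2}}$. Otherwise, a nonzero combination of the $\kappa_B$ would be orthogonal to every test function. Choose $h$ with $\int\kappa_Bh=1$ for $B\in\mathcal B$ and $\int\kappa_Bh=-1$ otherwise. Since $x_2(s_B)-x_1(s_B)=\varepsilon y(s_B)+o(\varepsilon)$, the claim follows. ∎

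### A.2 Proofs of Section 6.1

Both proofs use the following construction and estimates. There are finitely many patterns and sub-instances, so all constants can be taken to depend only on $K$ and $\eta$.

**Reward profiles.** Set $v=\eta/8$ and $\omega=\eta/16$, and let $h$ be given by Lemma 5.3. For $\delta\in(0,1]$, define
$$q(x)=-\frac{3-2x/\delta}{2\sqrt\delta}\quad(0\le x\le\delta),\qquad q(x)=-\frac1{2\sqrt x}\quad(x\ge\delta).$$
This function is negative, increasing and concave. Its integral $\int_0^xq$ lies in $[-\sqrt x,0]$ and equals $-\sqrt x$ for $x\ge\delta$. Define:

- $f_i=c_iq$ for $i\ge3$;
- $f_1=c_1q$ on $[0,2]$, continued along its tangent line, whose slope we call $\beta>0$;
- $f_2=f_1+\varepsilon(\sqrt x\,h(x))'$.

Fix $\varepsilon>0$ so small that Lemma 5.3 applies, that $x_1(s_B),x_2(s_B)\in(1+\omega,1+3\omega)$, and that $f_2$ is increasing, concave and larger than $f_3,\dots,f_K$. The last requirement can be met because the corresponding inequalities for $f_1$ are strict on $[1,1+\omega]$. This choice does not depend on $\delta$.

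Let $g_i(x)=\frac1x\int_0^xf_i$ and $\chi_i(x)=-\sqrt x\,g_i(x)$. Then:

- **(P1)** $0\le\chi_i\le c_i$ on $(0,1]$, and $\chi_1\le c_1$ everywhere.
- **(P2)** $\chi_i=c_i$ on $[\delta,\infty)$ for $i\ge3$. On $[\delta,2]$, we have $\chi_1=c_1$ and $\chi_2=c_2-\varepsilon h$.
- **(P3)** $g_1=g_2=:g$ on $[1+\omega,\infty)$. Since $g'\to\beta/2$, there is $x_0\ge2$ such that $g\ge0$ and $g'\ge\beta/4$ on $[x_0,\infty)$.

For an integer $L\ge\Gamma$, define the *base rewards*
$$\tilde\mu_i(n)=v+\sqrt{L/\gamma}\int_{(n-1)/L}^{n/L}f_i(x)\,dx.$$
They are increasing and concave in $n$, and nonnegative if $\gamma L$ is large. The average of the first $n$ of them is $v+g_i(n/L)/\sqrt{\gamma L}$. For $i\ge3$, they are smaller than $v$, $\tilde\mu_1(n)$ and $\tilde\mu_2(n)$.

**Scaling.** Write $x_i=N_i/L$, and call $\sqrt{\gamma L}\,(\overline\mu_i(N_i)-v)$ the *scaled mean* of arm $i$. Then
$$\sqrt{\gamma L}\,(\theta_i-v)=\text{scaled mean}+\frac{Z_i+\zeta_i}{\sqrt{x_i}},\qquad\zeta_i=\sqrt{\gamma N_i}\Big(\frac{S_i}{N_i}-\overline\mu_i(N_i)\Big).$$
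As long as only base rewards have been used, $p_i=W_i(x,\chi(x)-\zeta)$, where $\chi(x)=(\chi_j(x_j))_j$. The corresponding differential equation is
$$x'=W(x,\chi(x)).\tag{5}$$
By (P2), up to time $s_B$ this is the perturbed equation of Lemma 5.3. Afterwards, it is symmetric in arms 1 and 2 by (P3). By uniqueness of solutions, *the sign of $x_1-x_2$ never changes after $s_B$*.

Also, $W_1+W_2\ge\mathbb P(Y_1>0,\ Y_i<0\ \forall i\in B)\ge p_0:=\Phi(-2)^K$ along (5). Hence $x_1+x_2\to\infty$.

**The good event.** Let $\xi\in(0,1)$ be a small constant, and let $P_{i,t}=\sum_{|A|\Gamma<t'\le t}p_{i,t'}$. Let $\mathcal E$ be the event that, for all arms and at all times after the forced exploration,
$$|\zeta_i|\le\xi\max\{1,\sqrt{x_i}\},\qquad|N_{i,t}-\Gamma-P_{i,t}|\le\xi(L+P_{i,t}).\tag{6}$$
For the first inequality, apply Lemma B.2(a) with $n_0=L2^{-j}$ and $a=\xi/\sqrt{2\gamma n_0}$, for $0\le j\le\lceil\log_2(L/\Gamma)\rceil$. For the second, apply Lemma B.2(b). This gives
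$$\mathbb P(\mathcal E^c)\le2K\Big(2+\log_2\frac L\Gamma\Big)e^{-\xi^2/(4\gamma\lambda^2)}+2Ke^{-\xi^2L}.\tag{7}$$
Three facts hold on $\mathcal E$.

**(F1) Approximation.** Fix a constant $s^*$. Start (5) from the scaled counts at a time after the forced exploration when all $x_i\ge\delta$. Until round $\lceil s^*L\rceil$, and as long as only base rewards have been used, the scaled counts stay within $O(\xi+1/L)$ of this solution.

Indeed, by (6) and Lemma 5.1, the counts satisfy the integral form of (5) with error $O(\xi+1/L)$. The vector field is Lipschitz on $[\delta,s^*+1]^A$, so Gronwall's inequality applies. The implied constant depends on $\delta$ and $s^*$, but not on $\xi$ or $L$.

**(F2) Minimal rate.** Suppose that, in a round $t\le L/\xi^2$, arm $\ell$ has scaled mean at least $-1/\sqrt{x_\ell}$ and all other scaled means are at most zero. Then $p_\ell\ge p_0$.

Indeed, all $|\zeta_i|\le1$, so arm $\ell$ is pulled if $Z_\ell>2$ and all other $Z_i<-2$.

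**(F3) Separation.** Suppose all $x_i\ge1/(2K)$ and the scaled mean of arm $\ell$ exceeds all the others by $G\ge0$. Then
$$1-p_\ell\le4K\exp\big(-G^2/(32K)\big).$$

Indeed, each scaled sample is within $\sqrt{2K}(|Z_i|+1)$ of its scaled mean. Another arm can thus be pulled only if some $|Z_i|\ge G/\sqrt{8K}-1$. Now use the Gaussian tail bound and $(a-1)^2/2\ge a^2/4-1/2$.

**Proof of Theorem 6.1.** Use Lemma 5.3 with starting points $u^B$, and set
$$\mu_1=\min\{\tilde\mu_1,1\},\qquad\mu_2=\min\{\tilde\mu_2,2v\},\qquad\mu_i=\tilde\mu_i\quad(i\ge3).$$
This instance is concave, and arms $3,\dots,K$ are dominated as required. Since $f_1(x),f_2(x)\le\beta x$, neither cap is active up to the scaled count $\bar x=\lfloor v\sqrt{\gamma L}/\beta\rfloor$.

Put $\beta_1=\beta^2/(512K)$, and fix $J>0$ with
$$4K\sum_{m\ge0}e^{-\beta_1(J+m)^2}\le\tfrac18.$$
We choose the remaining constants in this order: $s^*$, then a small $\delta$, then a small $\xi$, and finally $L=\lceil C_1L_0\rceil$ with $C_1$ large. In particular, $\gamma L\ge C_1\log T$, $\Gamma\le\delta L$ and $\bar x>s^*+1$.

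Let $\ell=w(A)$. If $2\in A$, let $\ell'$ be the other arm of $\{1,2\}$. If $2\notin A$, put $x_{\ell'}=0$.

*Step 1: the lead is unbounded along (5).* Let $A=A_B$, and follow (5) from $x(1)=u^B$. From time $s_B$ on, $D=x_\ell-x_{\ell'}$ is positive, and $x_\ell\to\infty$. Suppose that $D$ is bounded. Then eventually $x_{\ell'}\ge x_0$.

To estimate $D'=W_\ell-W_{\ell'}$, replace the variance $1/x_\ell$ of $Y_\ell$ by $1/x_{\ell'}$. This changes its law by at most $1-\sqrt{x_{\ell'}/x_\ell}\le D/x_\ell$ in total variation. If its mean were also $g(x_{\ell'})$, the two arms would have equal winning probabilities. By (P3), its mean is larger by at least $\beta D/4$. Raising the mean does not help arm $\ell'$, and it turns a loss of arm $\ell$ into a win on the event
$$\{Z_{\ell'}>0,\quad Z_{\ell'}-\beta D/4<Z_\ell<Z_{\ell'},\quad Z_i<0\ \ \forall i\in B\}.$$
As $D$ is bounded, this event has probability at least $c'D$ for a constant $c'>0$. Hence $D'\ge(c'-2/x_\ell)D$, which forces exponential growth. This is a contradiction.

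So there is a time $s^*$, independent of $\delta$, at which
$$x_\ell\ge\max\{x_{\ell'},x_0\}+J+4.\tag{8}$$

*Step 2: the first $L$ rounds.* From now on, work on $\mathcal E$, with any $A$. Consider a round $t\le L$ after the forced exploration. If $N_i\le N_j$, then Lemma 5.1 and (P1) give $p_j-p_i\le2(\|c\|_1+K\xi)$. Summing from the last time the two counts were equal, and using (6), we obtain
$$|N_{j,t}-N_{i,t}|\le2(\|c\|_1+K\xi)\,t+8\xi L.$$
For $2K\delta L\le t\le L$ and small $\xi$, this is at most $3\|c\|_1t$. Thus $(N_{i,t}/t)_i$ is within $r/4$ of the uniform vector, and every $N_{i,t}\ge t/(2K)$.

*Step 3: the algorithm builds a lead.* We claim that at round $t^*=\lceil s^*L\rceil$,
$$x_\ell\ge\max\{x_{\ell'},x_0\}+J+2,\qquad x_i\ge\tfrac1{2K}\quad(i\in A).\tag{9}$$
The second inequality follows from Step 2 at $t=L$.

If $A=A_B$, start (5) from the scaled counts at round $\lceil2K\delta L\rceil$. These are all at least $\delta$. By Step 2, (P2) and Lemma 5.2(i), the solution is within $\sqrt{3K\delta}$ of $u^B$ at time $1$. From there on, it stays in a region where the vector field does not depend on $\delta$. By continuous dependence on the initial point, for small $\delta$ it is within $1/2$ of the solution of Step 1 at time $s^*$. Now (F1) and (8) give (9).

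If $2\notin A$, then (F2) applies to arm 1 in every round between the forced exploration and $t^*$. By (6), inequality (9) holds for a sufficiently large constant $s^*$, depending only on $p_0$, $x_0$ and $J$.

*Step 4: the lead is permanent.* Let $X=\max\{x_{\ell'},x_0\}+1$, evaluated at round $t^*$. It is bounded by a constant.

Suppose that fewer than $L$ of the $j$ rounds following $t^*$ went to arms other than $\ell$. Then $x_\ell\ge X+J+j/L$, and all other scaled means are at most $g(X)$. Averages are non-decreasing, so the scaled mean of arm $\ell$ is at least $g(\min\{x_\ell,\bar x\})$. By (P3) and (F3), in the next round,
$$1-p_\ell\le4Ke^{-\beta_1(J+j/L)^2}+4Ke^{-\beta_1(\bar x-X)^2}.$$
Summed over $j\ge0$, the first term is at most $L/8$. The second is at most $1/T$ for large $C_1$, because $\bar x^2$ is of order $\gamma L\ge C_1\log T$. The total over the horizon is therefore at most $L/4$.

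By (6), the number of pulls of other arms after $t^*$, up to and including that next round, is at most
$$L/4+2K\xi\,(L+t^*+L/4)<L.$$
By induction on $j$, this holds until round $T$. Hence $T-N_{\ell,T}\le t^*+L=O(L_0)$ on $\mathcal E$. By (7), $\mathbb P(\mathcal E^c)\le\pi$ for large $C$.

*Step 5: the regret.* Arm 1 reaches mean $1$ within $O(L\sqrt{\gamma L})=O(L_0^{3/2})$ pulls. All other means are at most $\eta/4$. So arm 1 is optimal when $T\ge CL_0^{3/2}$ and $C$ is large.

If $\ell=1$, then $R_A(T)\le\mathbb E_A[T-N_{1,T}]\le CL_0+\pi T$. If $\ell=2$, then
$$R_A(T)\ge T-O(L_0^{3/2})-\frac{\eta T}4-\mathbb E_A[N_{1,T}]\ge(1-\eta-\pi)T.\qquad∎$$

**Proof of Theorem 6.2.** Take $L=\Gamma$ and $\delta=1$, and use Lemma 5.3 with starting points $(1,\dots,1)$. These are exactly the scaled counts at the end of the forced exploration.

Let $n_0=\lceil(1+3\omega)L\rceil\le(1+\eta/4)L$. Use the base rewards, except that $\mu_1(n)=1$ and $\mu_2(n)=2v$ for $n>n_0$. The curves are non-decreasing, and arms $3,\dots,K$ are dominated. Every suboptimal mean is at most $\eta/4$, while $\overline\mu_1(\Gamma')\ge1-n_0/\Gamma'\ge3\eta/8$. This proves the gap claim and the optimality of arm 1.

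Work on $\mathcal E$, and let $\ell=w(A)$. Suppose first that $A=A_B$. Arm $\ell$ stays strictly ahead along (5) after $s_B$. So there are constants $s^*$ and $d>0$ with
$$x_\ell(s^*)\ge1+3\omega+d,\qquad x_{\ell'}(s^*)\le1+3\omega-4d.$$
By (F1), arm $\ell$ reaches $n_0$ pulls at a round $t^*=O(L)$ at which arm $\ell'$ has at most $n_0-3dL$ pulls. If instead $2\notin A$, then arm 1 reaches $n_0$ pulls at a round $t^*=O(L)$ by (F2) and (6), and we take $d=1$.

As long as the other arms have received fewer than $3dL$ further pulls, their scaled means are at most zero. After $j$ further pulls of its own, arm $\ell$ has scaled mean at least
$$-\frac{c_1}{\sqrt{x_\ell}}+v\sqrt{\gamma L}\,\frac j{n_0+j}.$$
By (F2) and (6), for small $\xi$ it receives at least $p_0dL/2$ of the next $\lfloor dL\rfloor$ pulls. From then on, its scaled mean is $\Omega(\sqrt{\gamma L})$.

Since $\gamma L\ge C\log T$, (F3) gives $1-p_\ell\le1/T$ in each later round. The induction of Step 4 shows that the other arms receive fewer than $dL$ further pulls. Thus $T-N_{\ell,T}=O(\Gamma)$ on $\mathcal E$. The regret bounds follow as in Step 5, using $T\overline\mu_1(T)\ge T-n_0$. ∎

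### A.3 Proofs of Section 6.2

**Proof of Theorem 6.3.** All estimates are for sufficiently large $T$. Set
$$k=\big\lceil\sqrt{\log_2T}\big\rceil,\quad Q=2^k,\quad L=Q^6,\quad M=Q^5,\quad m=\lfloor\eta k/7\rfloor,\quad u=2^{48/\eta}k,\quad y=e^{27}u.$$
Then $\Gamma\le L$, $m\ge\eta k/8$ and $y=O(k)$. We call a probability *negligible* if it is $e^{-\Omega(Q)}$. Such a probability is at most $T^{-3}$. The instance is
$$\mu_1(n)=\begin{cases}0&n\le L,\\1&n>L,\end{cases}\qquad\mu_2(n)=\begin{cases}0&n\le L,\\1/L&L<n\le L+M,\\1/2&n>L+M,\end{cases}\qquad\mu_3(n)=\frac yL.$$

**Preliminaries.** If $\theta_i$ stochastically dominates $\theta_j$, then $p_i\ge p_j$. Indeed, the two probabilities are equal when the laws coincide, and raising $\theta_i$ increases $p_i$ and decreases $p_j$.

Let $\Delta=3kQ^3$ and $i\ne2$. With probability at least $1-1/T$, at all times after the forced exploration,
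$$N_2\le L\ \Longrightarrow\ N_i\ge N_2-\Delta.\tag{10}$$
To see this, note that if $N_i\le N_2\le L$, then arm 2 has only failures, so $\theta_i$ dominates $\theta_2$. Observed at the pulls of arms $i$ and $2$, the difference $N_2-N_i$ then makes $\pm1$ steps with nonpositive drift. There are at most $L+1$ excursions from a tie, each with at most $2L$ steps. By the maximal Azuma–Hoeffding inequality, some excursion reaches $\Delta$ with probability at most $(L+1)e^{-\Delta^2/(4L)}\le1/T$.

Arm 1 never has more than $L$ failures. Hence $\theta_1$ always dominates $\mathrm{Beta}(1,L+1)$, and Lemma B.3 gives
$$N_1\ge L+Q^3\ \Longrightarrow\ \mathbb P(\theta_1\le Q^2/L)\text{ is negligible}.\tag{11}$$

**Arms 1 and 2.** The probability that arm 2 has at least $k$ successes in its first $L+M$ pulls is at most $(M/L)^k\le1/T$. Fix a reward sequence with fewer successes. While $L\le N_2\le L+M$, the sample $\theta_2$ is dominated by $\theta\sim\mathrm{Beta}(k,L+1)$. Therefore
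$$p_1\ge\mathbb E\big[(1-\theta)^{L+1}\big]=\prod_{j=0}^{k-1}\frac{L+1+j}{2L+2+j}\ge\frac1Q.$$

Consider the first time after the forced exploration at which $N_2=L$, if there is one. By (10), $N_1\ge L-\Delta$ at that time. Except with negligible probability, the next $M/2$ rounds give arm 1 at least $Q^4/4\ge\Delta+Q^3$ pulls, unless the horizon ends first.

After that, (11) applies. Also, $\mathbb P(\theta_2>Q^2/L)$ is negligible by Lemma B.3. So arm 2 is pulled again with probability at most $1/T$. Altogether,
$$\mathbb E_{\{1,2\}}[N_{2,T}]\le L+M+O(1)=e^{O(k)}.$$

**Arms 1 and 3.** By Lemma B.2(c), except with negligible probability, $S_3\le2yN_3/L$ whenever $N_3\ge LQ$. Fix such a reward sequence, and consider rounds with $N_3\ge LQ$.

By Lemma B.3, $\mathbb P(\theta_3>4y/L)$ is negligible. On the other hand, $\mathbb P(\theta_1>4y/L)\ge(1-4y/L)^{L+1}\ge e^{-5y}$. So $p_1\ge e^{-5y}/2$, and arm 1 reaches $2L$ pulls within at most $4Le^{5y}$ such rounds in expectation. Afterwards, $p_3$ is negligible by (11). Thus
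$$\mathbb E_{\{1,3\}}[N_{3,T}]\le LQ+4Le^{5y}+O(1)=e^{O(k)}.$$

**All three arms.** On the event $\{N_{1,T}\le L\}$, the pathwise regret is at least $T-L-T/2\ge T/3$. We bound the probability of this event from below.

Condition on pulls $L+1,\dots,L+m$ of arm 2 all being successes, which has probability $L^{-m}$. Let $\tau$ be the first round in which arm 1 or arm 2 is pulled for the $(L+1)$-th time. The conditioning does not affect the choices up to and including that round. By symmetry, arm 1 is the arm pulled at $\tau$ with probability at most $1/2$.

By (10) and Lemma B.2(c), the following hold with probability $1-o(1)$:

- if arm 2 is pulled at $\tau$, then $N_3\ge L/2$ at that time;
- $yN_3/(2L)\le S_3\le2yN_3/L$ whenever $N_3\ge L/2$;
- $S_2\ge(N_2-L-M)/4$ whenever $N_2\ge L+2M$.

The last two are properties of the reward sequences. So, with conditional probability at least $1/3$, either $\tau>T$, in which case $N_{1,T}\le L$, or arm 2 is pulled at $\tau$ and all three statements hold. In the second case, fix the reward sequences and the history through $\tau$. We examine a later round with $N_1=L$ and $N_2=L+j$.

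*Case $1\le j<m$.* Both arms have exactly $L$ failures, and only arm 2 has successes. Hence $p_1\le p_2$.

*Case $m\le j\le2M$.* We show that $p_1\le5p_2/L$. By stochastic domination, it suffices to treat $\theta_2\sim\mathrm{Beta}(m+1,L+2M+1)$. Let $F_i$ be the distribution function of $\theta_i$. Since $S_3\ge y/4$, Lemma B.3 gives
$$F_3(u/L)\le(4eu/y)^{y/4}\le e^{-6y},\qquad F_3(4y/L)\ge1-e^{-y/4}\ge\tfrac12.$$
Requiring $\theta_2$ to be above $4y/L$ and the other two samples to be below it gives $p_2\ge e^{-5y}/4$.

For $u/L\le z\le1/(4M)$, we have $F_1(z)\ge1/2$ and
$$\frac{F_2'(z)}{F_1'(z)}\ge\frac{(Lz)^m}{m!}(1-z)^{2M}\ge\frac12\Big(\frac uk\Big)^m\ge\frac L2.$$
So $F_1'F_2F_3\le(4/L)\,F_2'F_1F_3$ on this interval. Splitting the integral $p_1=\int F_1'F_2F_3$ at its two endpoints gives
$$p_1\le e^{-6y}+\frac{4p_2}L+e^{-Q/4}\le\frac{5p_2}L.$$

*Case $j>2M$.* Here $S_2\ge j/8$ and $N_2+1\le2jQ$. Put $z=1/(32Q)$. Lemma B.3 gives $\mathbb P(\theta_2\le z)\le e^{-M/24}$, and $\mathbb P(\theta_1>z)=(1-z)^{L+1}\le e^{-M/32}$. So $p_1$ is negligible.

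While $N_2$ stays at a given value, arm 1 receives its $(L+1)$-th pull with probability at most the supremum of $p_1/(p_1+p_2)$ over the corresponding rounds with $N_1=L$. Use this in the first two cases, and a union bound over rounds in the third. Arm 1 then never receives that pull with probability at least
$$2^{-(m-1)}\Big(1-\frac5L\Big)^{2M}\Big(1-\frac1T\Big)\ge2^{-m}.$$
The pathwise regret is always nonnegative. Therefore
$$R_{\{1,2,3\}}(T)\ge\frac T9\,(2L)^{-m}\ge T^{1-6\eta/7-o(1)}\ge T^{1-\eta}.\qquad∎$$

## B Auxiliary Lemmas

The following results are standard.

**Lemma B.1 (Slepian [17]).** *Let $U$ and $V$ be centered Gaussian vectors with unit variances. If $\mathbb E[U_iU_j]\ge\mathbb E[V_iV_j]$ for all $i,j$, then $\mathbb P(U_i>0\ \forall i)\ge\mathbb P(V_i>0\ \forall i)$.*

**Lemma B.2 (Time-Uniform Chernoff Bounds).**

*(a) If $S_n$ are the partial sums of independent centered $\lambda^2$-subgaussian variables, then $\mathbb P(\exists n\ge n_0:|S_n|>an)\le2e^{-n_0a^2/(2\lambda^2)}$.*

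*(b) Let $N_t$ be a sum of adapted indicators, and let $P_t$ be the sum of their conditional probabilities. For $\xi\in(0,1]$, we have $\mathbb P(\exists t:|N_t-P_t|>\xi(L+P_t))\le2e^{-\xi^2L}$.*

*(c) If $S_n$ are the partial sums of independent Bernoulli$(p)$ variables, then $\mathbb P(\exists n\ge n_0:S_n\notin[pn/2,2pn])\le2e^{-pn_0/8}$.*

*Proof.* Apply Ville's maximal inequality to the following nonnegative supermartingales. For (a), use $\exp(\pm aS_n/\lambda^2-na^2/(2\lambda^2))$. For (b), use $\exp(\pm\xi(N_t-P_t)-\xi^2P_t)$. For (c), use $2^{-S_n}e^{pn/2}$ and $2^{S_n}e^{-pn}$. ∎

**Lemma B.3 (Beta Tails).** *The law $\mathrm{Beta}(a,b)$ is stochastically increasing in $a$ and decreasing in $b$. If $\theta\sim\mathrm{Beta}(S+1,n-S+1)$, then $\mathbb P(\theta>z)=\mathbb P(\mathrm{Bin}(n+1,z)\le S)$ (see [1]). Consequently, by the Chernoff bounds,*
$$\mathbb P(\theta>z)\le e^{-nz/8}\quad\text{if }S\le nz/2,$$
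$$\mathbb P(\theta\le z)\le\min\Big\{e^{-S/6},\ \Big(\frac{e(n+1)z}S\Big)^S\Big\}\quad\text{if }S\ge2(n+1)z.$$
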